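\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\Pbb{\mathbb{P}}
\def\Rbb{\mathbb{R}}
\def\Hc{\mathcal{H}}
\def\Fc{\mathcal{F}}
\def\Xc{\mathcal{X}}
\def\Zc{\mathcal{Z}}
\def\Lc{\mathcal{L}}
\def\TV{\mathrm{TV}}
\def\rmd{\mathrm{d}}
\def\dmu{\mathrm{d}\mu}
\def\eps{\varepsilon}
\def\1{\mathbf{1}}

\title{The Monte Carlo Cost of Robust Estimation\\ for Kernel Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exponential family with an unknown normalization constant is usually fitted by drawing Monte Carlo samples from the model.
For clean data, polynomially many draws suffice.
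For contaminated data, the available guarantee for a general kernel exponential family requires a number of draws exponential in the radius $r$ of the parameter set, together with the solution of a nonconvex min-max problem.
This paper determines how much robustness really costs.
We consider bounded kernels and convex parameter sets, and allow $N$ observations and $N$ draws from adaptively chosen members of the family.
Under contamination of size $\eps$, and for $N$ above a fixed polynomial in $r/\eps$, we prove that the minimax squared Hellinger risk is of order $\min\{1,\eps+\eps r/\log^2N\}$.
The upper bound is attained by an algorithm that runs in time $N$, solves only convex problems, and needs no condition on the Fisher information.
The lower bound is unconditional and permits unlimited computation.
In particular, for fixed small $\eps$, total variation error $O(\eps)$ costs $\exp(\Theta(\sqrt r))$.
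To reach this cost the estimator has to leave the model: returning a member of the family requires $\exp(\Omega(r))$ draws.
\end{abstract}

\section{Introduction}

An estimator of a complex probability model faces two practical difficulties.
Some of the observations may not come from the model, and the normalization constant of the model may be unavailable.
Each difficulty has a classical remedy.
Minimum distance estimators tolerate outliers, and simulation from the model replaces the normalization constant in likelihood methods.
We ask whether the two remedies can be combined at a reasonable cost.

\subsection{Background}
Robustness to contamination has been studied since Huber~\cite{Huber}.
If computation is free, the minimum distance method of Yatracos~\cite{Yatracos} and its successors~\cite{BBS} are robust for very general models.
Gao et al.~\cite{Gao} connected robust estimation with generative adversarial nets (GANs).
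A GAN uses its model only by simulating from it, so this connection suggests that every model that can be simulated can also be fitted robustly.

Kanamori, Yokoyama and Kawashima~\cite{KYK} pursued this idea for the kernel exponential family.
Its densities are $p_f=e^{f-A(f)}$, where $f$ belongs to a reproducing kernel Hilbert space (RKHS).
Their estimator minimizes a smoothed total variation (STV) distance over a ball of radius $r$, and contamination of size $\eps$ adds only $O(\eps)$ to its error.
However, its objective is nonconvex, and its Monte Carlo version is guaranteed to work only when the number of draws is exponential in $r$.
They ask whether the approximation methods developed for the likelihood can remove this exponential factor, and whether there is an efficient algorithm \cite[Sections~6 and~7]{KYK}.
The maximum likelihood estimator (MLE) is at the other extreme.
It is computed from polynomially many draws, but its error bound is $O(\eps r)$.

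We determine the whole trade-off between these extremes.
With a budget of $N$ observations and $N$ draws, the best squared Hellinger error that can be guaranteed over convex parameter sets of radius $r$ is
\begin{align*}
 \min\Big\{1,\ \eps+\frac{\eps r}{\log^2N}\Big\}
\end{align*}
up to universal constants, and it is attained in time $N$.
Thus the exponential cost can be lowered to $\exp(O(\sqrt r))$ for every bounded kernel.
It cannot be lowered further, even with an exact sampler for each member of the family and a perfectly trained discriminator.
With a polynomial budget, the error bound of the MLE can be improved by only a squared logarithm.

\subsection{Related Works}

\subsubsection*{Robust Estimation of Exponential Families}
Apart from \cite{KYK}, the closest work is that of Diakonikolas, Kane, Stewart and Sun~\cite{DKSS}, which builds on efficient robust mean estimation~\cite{DKKLMS,LRV}.
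They also assume a convex parameter set and a sampler for its members, and they obtain total variation error $O(\eps\log(1/\eps))$ in polynomial time.
They require the sufficient statistic to have uniformly sub-exponential tails and a covariance comparable to the identity on the whole parameter set.
A bounded kernel makes the covariance operator trace class, so the latter condition fails in every infinite-dimensional model of the kind considered here.
Our algorithm needs no such condition, and our lower bound shows that polynomial time is impossible without some restriction.

\subsubsection*{Unnormalized Models}
The normalization constant can be handled by Monte Carlo likelihood~\cite{Geyer}, score matching~\cite{SFGHK} or dual formulations~\cite{Dai}.
The hardness results in \cite{BGS,Pabb} concern clean data, and they come from the difficulty of sampling or normalizing the model.
We grant the sampler, as is done in the study of partition functions~\cite{Kolmogorov}, and isolate the additional cost caused by outliers.

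\subsubsection*{Techniques}
Our Gaussian weights are inspired by Rothvoss's proof~\cite{Rothvoss} of Lovett's square-root bound in communication complexity~\cite{Lovett}.
Using a polynomial kernel to convexify a learning problem follows \cite{SSS}.
The square-root saving from one-sided polynomial approximation was exploited in classification by Kanade and Thaler~\cite{KT}, and the random-walk expansion in Chebyshev polynomials is from \cite{SV}.
Multiplicative updating of a density by discriminators is standard~\cite{TTV,CN}.
Our lower bounds use sparse random sets, like the product-distribution bound for set disjointness~\cite{BFS}.
To our knowledge, neither a subexponential robust estimator nor a superpolynomial lower bound on the number of draws was known for this class of models.

\subsubsection*{Organization}
Section~\ref{sec:setting} defines the problem and states the minimax theorem.
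Section~\ref{sec:proposal} constructs the proposal distributions for importance sampling, and Section~\ref{sec:algorithm} builds the estimator from them.
Section~\ref{sec:lower} presents the lower bounds, and Section~\ref{sec:conclusion} discusses what remains open.
The proofs are collected in the Appendix.

\section{Robust Estimation with a Monte Carlo Budget}
\label{sec:setting}

\subsection{Notations and Definitions}
Let $\Hc$ be a separable RKHS on $\Xc$ with measurable kernel $k$.
We write $k_x=k(x,\cdot)$ and $\Hc_r=\{f\in\Hc:\|f\|\le r\}$.
For a probability measure $\mu$ on $\Xc$, put
\begin{align*}
 A(f)=\log\int e^f\dmu,\qquad p_f=e^{f-A(f)},\qquad P_f=p_f\dmu,
\end{align*}
and let $\|\cdot\|_1$ be the norm of $L^1(\mu)$.
The total variation distance $\TV$ and the squared Hellinger distance $H^2(P,Q)=\frac12\int(\sqrt{\rmd P}-\sqrt{\rmd Q})^2$ satisfy $H^2\le\TV\le\sqrt2H$.
The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants, unless $\eps$ is said to be fixed.
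We write $[q]=\{1,\dots,q\}$.

\begin{description}
\item[Assumption (A):] $\sup_xk(x,x)\le1$, $r\ge1$, and the parameter set $\Fc\subset\Hc_r$ is closed, convex and contains $0$.
\item[Assumption (B):] The observations are i.i.d.\ from a distribution $Q$ such that $\TV(P_{f_0},Q)\le\eps$ for some $f_0\in\Fc$.
\end{description}
If $k(x,x)\le K^2$, all the results apply with $Kr$ in place of $r$.
Under Assumption~(A), we have $|f|\le r$, $|A(f)|\le r$ and $e^{-2r}\le p_f\le e^{2r}$ for $f\in\Fc$.

\begin{definition}
A \emph{call} at $f\in\Fc$ returns an independent draw from $P_f$.
An \emph{estimator with budget $N$} knows $(\Xc,k,\Fc)$, uses at most $N$ observations, and accesses $\mu$ through at most $N$ adaptive calls.
It specifies a distribution $\widehat P$ in one of two formats.
\begin{itemize}
\item A \emph{density}: a function $g\ge0$, with $\widehat P=g\dmu/\|g\|_1$. The loss is $1$ if $g$ cannot be normalized.
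\item A \emph{generator}: a randomized procedure that makes at most $N$ further calls and returns a point, whose law is $\widehat P$.
\end{itemize}
The estimator is \emph{proper} if it returns a density $e^{\widehat f}$ with $\widehat f\in\Hc$.
\end{definition}

The Monte Carlo STV estimator of \cite{KYK}, with proposal $\mu$, is a proper estimator that makes all its calls at $f=0$.
Our algorithm provides both output formats, and our minimax lower bound holds for either.

Running time counts observations, calls, operations on real numbers, random numbers, kernel evaluations, and three operations in $\Hc$: linear combination, evaluation at a point, and projection onto $\Fc$.
For $\Fc=\Hc_r$, these three reduce to kernel evaluations with polynomial overhead.

We use the following standard bound for projected stochastic gradient descent (SGD)~\cite{NJLS}.
Let a convex function be minimized over a closed convex subset of a Hilbert space that contains $0$ and lies in the ball of radius $a$.
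If the stochastic subgradients are unbiased and have norm at most $b$, then the average of $t$ iterates, started at $0$ with step size $a/(b\sqrt t)$, has expected suboptimality at most $ab/\sqrt t$.

\subsection{Minimax Risk}
Define
\begin{align*}
 \mathcal{R}(r,\eps,N)=\sup_{(\Xc,k,\Fc)}\ \inf_{\widehat P}\ \sup_{(\mu,f_0,Q)}\E\big[H^2(P_{f_0},\widehat P)\big],
\end{align*}
where the suprema are subject to Assumptions~(A) and (B), and the infimum is over estimators with budget $N$.

As a benchmark, let $\widehat f$ maximize $\E_Q[\log p_f]$ over $\Fc$.
The function $\log(p_{f_0}/p_{\widehat f})$ has oscillation at most $4r$ and nonpositive mean under $Q$.
Hence $H^2(P_{f_0},P_{\widehat f})\le\mathrm{KL}(P_{f_0},P_{\widehat f})\le4\eps r$, and SGD approaches this bound with a polynomial budget.

\begin{theorem}
\label{thm:main}
There is a universal constant $C_0$ such that, for $r\ge1$, $0<\eps\le1/2$ and $N\ge(r/\eps)^{C_0}$,
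\begin{align*}
 \mathcal{R}(r,\eps,N)\asymp\min\Big\{1,\ \eps+\frac{\eps r}{\log^2N}\Big\}.
\end{align*}
The upper bound is attained by an algorithm that runs in time at most $N$ and does not use the value of $\eps$.
\end{theorem}

The theorem follows from Theorem~\ref{thm:upper}(i), with $L$ a small multiple of $\log N$, and Theorem~\ref{thm:lower}.
Combining Theorem~\ref{thm:upper}(ii) with Theorem~\ref{thm:lower} gives the following statement for the loss used in \cite{KYK}.

\begin{corollary}
Fix $\eps\in(0,1/2]$.
Under Assumptions~(A) and (B), the bound $\E[\TV(P_{f_0},\widehat P)]\le C\eps$ is attainable in time $\exp(C_\eps\sqrt r)$.
For large $r$, no estimator with budget $\exp(\sqrt{\eps r})$ guarantees $\E[\TV(P_{f_0},\widehat P)]<c$.
Here $C,c>0$ are universal and $C_\eps$ depends only on $\eps$.
\end{corollary}

\section{Proposal Distributions by Perturbed Fitting}
\label{sec:proposal}

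Importance sampling from $\mu$ is expensive because $p_{f_0}$ can be exponentially large in $r$.
This section finds better proposals from the contaminated data.
The proof is in Appendix~\ref{app:proposal}.
Fix a tuning parameter $L\ge10+\log r$, and put
\begin{align*}
 \delta=e^{-L},\quad \beta=\frac Lr,\quad n_0=\lceil4r^2/\delta^2\rceil,\quad n=\lceil2n_0e^{11L}\rceil,\quad M=\lceil16e^{4L}\rceil.
\end{align*}

\begin{definition}
A \emph{perturbed fit} on a set $E\subset\Xc$ is computed as follows.
\begin{enumerate}
\item Take $\lceil2n/\delta\rceil$ fresh observations. If fewer than $n$ lie in $E$, return $0$. Otherwise let $X_1,\dots,X_n$ be the first $n$ that lie in $E$.
\item Draw a centered Gaussian vector $\xi$ with $\mathrm{Cov}(\xi_i,\xi_j)=Lk(X_i,X_j)$, and set $w_i=\exp\{\xi_i-Lk(X_i,X_i)/2\}$.
\item Return the result $\widehat f$ of $n_0$ steps of SGD over $\Fc$ for the convex function
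\begin{align*}
 \Psi(f)=\frac1\beta\log\sum_iw_i\,p_f(X_i)^{-\beta}=A(f)+\frac1\beta\log\sum_iw_ie^{-\beta f(X_i)}.
\end{align*}
The stochastic gradient at $f$ is $k_Z-k_{X_I}$, where $Z\sim P_f$ and $\Pbb(I=i)\propto w_ie^{-\beta f(X_i)}$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:cover}
Under Assumptions~(A) and (B), let $\widehat f_1,\dots,\widehat f_M$ be independent perturbed fits on a measurable set $E$. Then
\begin{align*}
 \E\Big[Q\Big(x\in E:\ p_{f_0}(x)>e^{100L}\max_ip_{\widehat f_i}(x)\Big)\Big]\le\frac{Q(E)}2+\frac{\eps r}{L^2}+\delta.
\end{align*}
\end{lemma}

The idea is that, at a cost of $e^{O(L)}$ in probability, the random weights imitate the unknown factor $p_{f_0}^\beta$.
The fit then minimizes an average of $(p_{f_0}/p_f)^\beta$.
This loss is bounded below, so outliers bias the log-density by about $\eps/\beta$ in place of $\eps r$.
Importance sampling repairs a deficit of order $L$ in the log-density, and a fraction $\eps/(\beta L)=\eps r/L^2$ of the data remains.

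\section{Estimation with Polynomial Discriminators}
\label{sec:algorithm}

The proofs for this section are in Appendix~\ref{app:algorithm}.

\subsection{Concave Discriminator Objective}
To compare an unnormalized density $g$ with the data, we use the concave functional
\begin{align*}
 V_g(u)=\E_Q[\min\{u,1\}]-\int\max\{u,0\}\,g\dmu.
\end{align*}
A good discriminator is a polynomial $\phi$ in $s=\log(p_{f_0}/g)$.
Without contamination,
\begin{align}
\label{eqn:Delta}
 V_g(\phi(s))-\frac{1-\|g\|_1}2=\int\Delta_\phi(s)\,g\dmu,\qquad
 \Delta_\phi(s):=e^s\min\{\phi(s),1\}-\max\{\phi(s),0\}-\frac{e^s-1}2.
\end{align}
The effect of outliers is controlled by a \emph{lower} bound on $\phi$ alone.
For positive $s$ the polynomial may grow like $e^s$, since $\int e^sg\dmu=1$.
This freedom is what makes degree $\sqrt r$ sufficient.

Put $R=4r$, and let $T_i$ be the Chebyshev polynomial of degree $i$.
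Let $\mathcal{T}(m,b)$ be the set of polynomials $\sum_{i=0}^mb_iT_i(1+s/R)$ with $\sum_i|b_i|\le b$.

\begin{lemma}
\label{lem:poly}
The following inequalities are asserted for all $s\in[-R,R]$.
\begin{enumerate}
\item[(i)] For each integer $1\le m\le\sqrt R$, there is $\phi\in\mathcal{T}(m,R)$ with $\phi\ge1-R/m^2$ and $\Delta_\phi(s)\ge(e^{s/2}-1)^2/32$.
\item[(ii)] For each $\eta>0$, there are a constant $b_\eta\ge1$, independent of $R$, and $\phi\in\mathcal{T}(\lceil b_\eta\sqrt R\rceil,b_\eta)$ with $\phi\ge0$ and $\Delta_\phi(s)\ge|e^s-1|/2-\eta(1+e^s)$.
\end{enumerate}
\end{lemma}

\subsection{Learning Algorithm}
The algorithm has parameters $(L,m,b)$. Put $U=9^mb$, $B=2e^{101L}$ and $J=\lceil2r/\delta^2\rceil$.
It maintains a list $\Lc$ of elements of $\Fc$ and the \emph{envelope}
\begin{align*}
 G=B\sum_{f\in\Lc}e^{f-\widehat A(f)},
\end{align*}
where $\widehat A(f)$ is a Monte Carlo estimate of $A(f)$, made once when $f$ enters the list.
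Start from $\Lc=(0)$, $\widehat A(0)=0$ and $g_1=1$. For $j=1,\dots,J$, perform the following steps.
\begin{enumerate}
\item By SGD, maximize $V_{g_j}$ over the ball of radius $U$ in the RKHS with kernel
\begin{align*}
 k_j(x,x')=3^{-m}\Big(1+k(x,x')+\frac{\log g_j(x)\log g_j(x')}{4r^2}\Big)^m,
\end{align*}
using importance sampling from the list. Let $\widehat u_j$ be the result, and let $v_j$ be $\widehat u_j-1/2$ clipped to $[-1/2,1/2]$.
\item Let $g_j'$ be $g_j(1+\delta v_j)$ clipped to $[e^{-2r},e^{2r}]$.
\item Repeat $\lceil2L\rceil$ times: append to $\Lc$ a batch of $M$ independent perturbed fits on $E=\{g_j'>G\}$, and update $G$.
\item Set $g_{j+1}=\min\{g_j',G\}$.
\end{enumerate}
The output $\widehat g$ is chosen uniformly from $g_1,\dots,g_J$.
Since $g_j\le G$ at all times, the importance weights in Step~1 are at most $e^{O(L)}$.
The Monte Carlo details are given in Appendix~\ref{app:MC}.

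\begin{theorem}
\label{thm:upper}
Under Assumptions~(A) and (B), the following bounds hold for the density $\widehat g$, and for a generator obtained from it by rejection sampling.
\begin{enumerate}
\item[(i)] Let $L\ge10+\log r$, $m=\lfloor\min\{L,\sqrt R\}\rfloor$ and $b=R$. The running time is $e^{O(L)}$, and
\begin{align*}
 \E\big[H^2(P_{f_0},\widehat P)\big]\lesssim\eps+\frac{\eps r}{L^2}+e^{-L}.
\end{align*}
\item[(ii)] Let $0<\eta\le1/10$, $L=10+\log(r/\eta)+\sqrt r$, $m=\lceil b_\eta\sqrt R\rceil$ and $b=b_\eta$. The running time is at most $\exp(C_\eta\sqrt r)$, where $C_\eta$ depends only on $\eta$, and
\begin{align*}
 \E\big[\TV(P_{f_0},\widehat P)\big]\lesssim\eps+\eta.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}
With $N$ draws, the bound in \cite[Section~6]{KYK} is informative only for $r=O(\log N)$.
Theorem~\ref{thm:upper} retains the error $O(\eps)$ up to radii of order $\log^2N$, and it includes the cost of optimization.
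On the other hand, it uses $e^{O(L)}$ observations, and we have not optimized the constant in this exponent.
\end{remark}

\section{Lower Bounds for the Monte Carlo Cost}
\label{sec:lower}

The results in this section do not restrict computation. They are proved in Appendix~\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
For $r\ge1$, $0<\eps\le1/2$ and $N\ge(r/\eps)^{15}$, we have $\mathcal{R}(r,\eps,N)\gtrsim\min\{1,\eps+\eps r/\log^2N\}$.
\end{theorem}

In the construction, the data distribution is compatible with many choices of the outlier set.
The base measure also has mass on \emph{decoy} points, which dominate $P_f$ unless $f$ already reflects the correct choice.
Hence almost every call returns an uninformative decoy.

The hard parameter set in Theorem~\ref{thm:lower} is a simplex.
The next theorem treats the ball, which is the parameter set in \cite{KYK}.

\begin{theorem}
\label{thm:ball}
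Fix $\eps\in(0,1/2]$. There is $c_\eps>0$ such that the following hold for all large $r$, with $\Fc=\Hc_r$, even if calls are allowed at every $f\in\Hc$.
\begin{enumerate}
\item[(i)] There is a kernel bounded by $1$ for which every proper estimator with at most $\exp(c_\eps r)$ calls, and any number of observations, has $\sup\E[\TV(P_{f_0},\widehat P)]\ge1/3$.
\item[(ii)] There is a kernel bounded by $1$ for which every estimator with budget $\exp(c_\eps r^{2/5})$ has $\sup\E[H^2(P_{f_0},\widehat P)]\ge1/100$.
\end{enumerate}
The suprema are over $(\mu,f_0,Q)$ satisfying Assumption~(B).
\end{theorem}

STV learning is proper.
By part~(i), no adaptive choice of proposals from the family removes its exponential dependence on $r$, whichever discriminator and optimizer are used.
By Theorem~\ref{thm:upper}, this dependence is removed once the output may lie outside the family.

\section{Concluding Remarks}
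\label{sec:conclusion}

For general kernel exponential families, the ability to simulate the model makes likelihood inference polynomial, but it does not make robust inference polynomial.
We identified the exact order of the risk at each budget, and gave an algorithm that attains it.

Three limitations should be noted.
First, Theorem~\ref{thm:main} is sharp over convex parameter sets.
For balls alone, we locate the exponent of $r$ in the logarithm of the cost only between $2/5$ and $1/2$.
Second, the constant $C_\eta$ in the total variation bound comes from a density argument and is not explicit.
Third, the lower bounds concern methods that use $\mu$ through simulation.
They do not exclude faster methods that exploit the structure of a particular model.

\appendix

\section{Proof of Lemma~\ref{lem:cover} in Section~\ref{sec:proposal}}
\label{app:proposal}
\begin{proof}
Put $q=Q(E)$. We may assume $q\ge\delta$, since otherwise the claim is trivial.
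By Chebyshev's inequality, Step~1 of a fit succeeds with probability at least $1/2$.
Given success, $X_1,\dots,X_n$ are i.i.d.\ from $Q(\cdot\,|E)$.
Add an independent point $X_0\sim Q(\cdot\,|E)$, and extend $\xi$ and $w$ to the index $0$.
We compare four experiments, all with the covariance $Lk(X_i,X_j)$ for $\xi$:
\begin{center}
\begin{tabular}{c|c|c}
law & mean of $\xi_i$ & indices used in $\Psi$ and SGD\\\hline
$\Pbb_0$ & $0$ & $1,\dots,n$\\
$\Pbb_1$ & $\beta f_0(X_i)+Lk(X_0,X_i)$ & $1,\dots,n$\\
$\Pbb_2$ & $\beta f_0(X_i)+Lk(X_0,X_i)$ & $0,\dots,n$\\
$\Pbb_3$ & $\beta f_0(X_i)$ & $0,\dots,n$
\end{tabular}
\end{center}
The actual fit is $\Pbb_0$, under which $\widehat f$ is independent of $X_0$.
For any $x\in\Xc$, let $\Pbb_i^x$ denote the experiment with $X_0$ fixed at $x$.
Put $Y=\log\{p_{f_0}(X_0)/p_{\widehat f}(X_0)\}$.

\smallskip\noindent\emph{Comparison of $\Pbb_0$ and $\Pbb_1$.}
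Given all the points, the mean of $\xi$ under $\Pbb_1$ is the vector of values of $h=\beta f_0+Lk_{X_0}$, and $\|h\|\le2L$.
This vector lies in the range of the covariance matrix, and its squared Mahalanobis norm is at most $\|h\|^2/L\le4L$.
So the Gaussian likelihood ratio has second moment at most $e^{4L}$.
By the Cauchy--Schwarz inequality, every event $F$ satisfies
\begin{align}
\label{eqn:CM}
 \Pbb_1^x(F)\le e^{2L}\,\Pbb_0^x(F)^{1/2}.
\end{align}

\noindent\emph{Comparison of $\Pbb_1$ and $\Pbb_2$.}
In both experiments, $\log w_i$ is conditionally Gaussian, with variance at most $L$ and mean at most $5L/2$ in absolute value.
Thus $|\log w_i|>4L$ has probability at most $2\delta$.
By Markov's inequality, with probability at least $1-6\delta$ we have $w_0\le e^{4L}$, and at least half of $w_1,\dots,w_n$ are at least $e^{-4L}$.
Since $|\beta f|\le L$ on $\Fc$, each SGD step then selects the index $0$ with probability at most $2e^{10L}/n\le\delta/n_0$.
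The two runs can be coupled to agree until this index is selected.
Hence the laws of $(X_0,\widehat f)$ under $\Pbb_1$ and $\Pbb_2$ are within $7\delta$ in total variation.

\smallskip\noindent\emph{Exponential moment of $Y$.}
Let $\mathcal{E}=\{\Psi(\widehat f)\le\Psi(f_0)+1\}$.
Given the points and weights, the expected suboptimality of SGD is at most $2r/\sqrt{n_0}\le\delta$.
Therefore $\Pbb_2(\mathcal{E})\ge1-\delta$.
Put $\bar w_i=w_ie^{-\beta f_0(X_i)}$.
Then $\E_3[\bar w_i]=1$, and $\rmd\Pbb_2/\rmd\Pbb_3=\bar w_0$ by Gaussian tilting.
On $\mathcal{E}$,
\begin{align*}
 \sum_{i=0}^n\bar w_i\Big(\frac{p_{f_0}(X_i)}{p_{\widehat f}(X_i)}\Big)^\beta\le e^\beta\sum_{i=0}^n\bar w_i.
\end{align*}
The indices $0,\dots,n$ are exchangeable under $\Pbb_3$. Taking expectations gives
\begin{align}
\label{eqn:moment}
 \E_2[\1_{\mathcal{E}}e^{\beta Y}]=\E_3[\1_{\mathcal{E}}\bar w_0e^{\beta Y}]\le e^\beta.
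\end{align}

\noindent\emph{Lower tail of $Y$.}
Every $f$ satisfies $P_{f_0}(p_f>e^{8L}p_{f_0})\le e^{-8L}$.
Hence $\int\Pbb_0^x(Y<-8L)\,\rmd P_{f_0}(x)\le e^{-8L}$.
By \eqref{eqn:CM} and Jensen's inequality, $\int\Pbb_1^x(Y<-8L)\,\rmd P_{f_0}(x)\le\delta^2$.
Assumption~(B) now gives
\begin{align*}
 \Pbb_1(Y<-8L)\le\frac{\eps+\delta^2}q\le\frac\eps q+\delta.
\end{align*}
Consequently $\Pbb_2(\mathcal{E},\,Y\ge-8L)\ge1-\kappa$, where $\kappa=\eps/q+9\delta$.

\smallskip\noindent\emph{Upper tail of $Y$.}
Multiplying \eqref{eqn:moment} by $e^{8\beta L}$, we obtain
\begin{align*}
 e^{9\beta L}\ge1-\kappa+(e^{108\beta L}-1)\,\Pbb_2(\mathcal{E},\,Y>100L).
\end{align*}
By convexity, $e^{108\beta L}-1$ is at least $12(e^{9\beta L}-1)$ and at least $108\beta L$.
Since $r\delta\le e^{-10}$, it follows that
\begin{align*}
 \Pbb_1(Y>100L)\le\frac1{12}+\frac{\kappa r}{108L^2}+8\delta\le\frac18+\frac{\eps r}{2qL^2}.
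\end{align*}
So the set $E_0=\{x\in E:\Pbb_1^x(Y>100L)>1/2\}$ has $Q(E_0)\le q/4+\eps r/L^2$.
For $x\in E\setminus E_0$, \eqref{eqn:CM} gives $\Pbb_0^x(Y\le100L)\ge e^{-4L}/4$.
Allowing for failure in Step~1, one fit satisfies $p_{f_0}(x)\le e^{100L}p_{\widehat f}(x)$ with probability at least $e^{-4L}/8$.
All $M$ fits fail at $x$ with probability at most $e^{-2}<1/4$.
Integration over $x$ proves the lemma.
\end{proof}

\section{Proofs of Lemma and Theorem in Section~\ref{sec:algorithm}}
\label{app:algorithm}

\subsection{Proof of Lemma~\ref{lem:poly}}
\begin{proof}
Write $y=1+s/R\in[0,2]$.

(i) Put $\lambda=m^2/R\le1$, and define
\begin{align*}
 \psi(s)=\frac1{\lambda m}\sum_{i=1}^m\{T_i(y)-1\},\qquad\phi=\frac12+\frac\psi4.
\end{align*}
Then $\phi\in\mathcal{T}(m,R)$. Since $T_i(y)\ge-1$, we have $\phi\ge\frac12-\frac1{2\lambda}\ge1-\frac1\lambda$.

For $s\ge0$, write $y=\cosh\vartheta$, so that $\vartheta^2/2\le s/R$.
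Then $1+i^2s/R\le T_i(y)\le e^{i^2\vartheta^2/2}\le e^{\lambda s}$, where the first inequality is by convexity. Hence
\begin{align*}
 s/3\le\psi(s)\le(e^{\lambda s}-1)/\lambda\le e^s-1.
\end{align*}

For $s\le0$, write $y=\cos\vartheta$ with $0\le\vartheta\le\pi/2$, so that $|s|/R=2\sin^2(\vartheta/2)\le\vartheta^2/2$.
We have $1-T_i(y)=2\sin^2(i\vartheta/2)\le i^2|s|/R$, which gives $\psi(s)\ge s$.
If $m\vartheta\le\pi$, then $\sin(i\vartheta/2)\ge i\vartheta/\pi$, and so $-\psi(s)\ge4|s|/(3\pi^2)\ge|s|/8$.
If $m\vartheta>\pi$, then
\begin{align*}
 \Big|\sum_{i=1}^m\cos i\vartheta\Big|\le\frac1{\sin(\vartheta/2)}\le\frac1{0.45\,\vartheta}\le\frac{3m}4,
\end{align*}
and so $-\psi(s)\ge1/4$.

Thus $\psi$ has the sign of $s$, and $|\psi(s)|\ge\min\{|s|,1\}/8$.
Now $\Delta_\phi=e^s\min\{\psi/4,1/2\}-\max\{\psi/4,-1/2\}$, and there are three cases.
\begin{itemize}
\item If $\psi>2$, then $s>0$ and $\Delta_\phi=e^s/2-\psi/4\ge e^s/4$.
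\item If $\psi<-2$, then $s<0$ and $\Delta_\phi\ge1/2+se^s/4\ge1/4$.
\item If $|\psi|\le2$, then $\Delta_\phi=\psi\cdot(e^s-1)/4\ge\min\{|s|,1\}\,|e^s-1|/32$.
\end{itemize}
Each implies the claim. In the last case, use $(e^{s/2}-1)^2=(e^s-1)\tanh(s/4)$.

(ii) It suffices to prove the claim for $\eta\le1$, with $\eta$ in the conclusion replaced by a universal multiple of $\eta$.
Let $\chi:\Rbb\to[0,1]$ be continuous, equal to $0$ for $s\le-\eta$ and to $1$ for $s\ge0$.

The functions $e^{as}/(1+e^{s/2})$, $0<a\le1/6$, span a dense subspace of $C_0(\Rbb)$.
Indeed, suppose that a finite signed measure annihilates them.
Its integral against this function is analytic in $a$ on $0<\mathrm{Re}\,a<1/2$, so it vanishes on the line $\mathrm{Re}\,a=1/6$.
Uniqueness of the Fourier transform shows that the measure is zero.
Therefore $\chi$ is approximated by a finite combination of the $e^{as}$ within any prescribed multiple of $1+e^{s/2}$.

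Let $W$ be the position of a simple random walk after a Poisson number of steps with mean $aR$.
Then $\E[W^2]=aR$.
Computing $\E[\cos W\vartheta]$ and $\E[\cosh W\vartheta]$ gives $\E[T_{|W|}(z)]=e^{aR(z-1)}$ for $z\ge-1$.
For $0\le s\le R$ we have $T_i(y)^2\le T_i(2y^2-1)$, so $\E[T_{|W|}(y)^2]\le e^{6as}\le e^s$.
For $s\le0$ this expectation is at most $1$.
By the Cauchy--Schwarz and Chebyshev inequalities,
\begin{align*}
 \big|e^{as}-\E[T_{|W|}(y)\1_{\{|W|\le t\}}]\big|\le\frac{\sqrt R}t(1+e^{s/2}).
\end{align*}
Hence there are $b'$, depending only on $\eta$, and $\phi_1\in\mathcal{T}(\lceil b'\sqrt R\rceil,b')$ with
\begin{align*}
 |\phi_1-\chi|\le\tfrac14\eta e^{-1/\eta}(1+e^{s/2})\quad\text{on }[-R,R].
\end{align*}

Set $i=\lceil\sqrt R\rceil$ and $\phi=\phi_1^2+\eta T_i(y)^2\ge0$.
The identity $2T_cT_d=T_{c+d}+T_{|c-d|}$ shows that $\phi$ belongs to a class of the stated form.
For $s\le1/\eta$ we have $\phi_1^2\ge\chi^2-\eta$.
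For $s\ge1/\eta$ we have $\eta T_i(y)^2\ge\eta(1+s)\ge1$.
Thus $\min\{\phi,1\}\ge\chi^2-\eta$.
Also, $T_i(y)^2\le1$ for $s\le0$, and $T_i(y)^2\le e^{4\sqrt{2s}}\le e^{8+s}$ for $s\ge0$.
Thus $\phi\le\chi^2+O(\eta)(1+e^s)$. Together,
\begin{align*}
 \Delta_\phi(s)\ge(e^s-1)(\chi^2-\tfrac12)-O(\eta)(1+e^s)\ge\tfrac12|e^s-1|-O(\eta)(1+e^s),
\end{align*}
where the last step uses $|e^s-1|\le\eta$ on $[-\eta,0]$.
\end{proof}

\subsection{Monte Carlo Implementation}
\label{app:MC}
The list has at most $\ell=1+J\lceil2L\rceil M$ entries. Put $\tau=\delta/(4UB\ell)$.

We have $A(f)=\int_0^1\E_{P_{tf}}[f]\,\rmd t$, and $tf\in\Fc$.
Let $\widehat A(f)$ be the average of $\lceil2r^2\tau^{-2}\log(2\ell/\delta)\rceil$ independent values $f(Z)$, where $t$ is uniform on $[0,1]$ and $Z\sim P_{tf}$.
By Hoeffding's inequality, all the estimates are within $\tau$ of their targets with probability at least $1-\delta$.
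For the analysis, we replace any estimate that is not within $\tau$ by the true value.
This changes an expected loss in $[0,1]$ by at most $\delta$.
So we assume from now on that $|\widehat A(f)-A(f)|\le\tau$ always.

By induction, $e^{-2r}\le g_j\le\min\{e^{2r},G\}$.
In particular, $k_j(x,x)\le1$.
Choose $f$ uniformly from $\Lc$ and draw $Z\sim P_f$.
The density of $Z$ is $G^\circ/(B|\Lc|)$, where $G^\circ=B\sum_{f\in\Lc}p_f$.
In Step~1, SGD is applied with fresh observations and draws to
\begin{align*}
 \widetilde V(u)=\E_Q[\min\{u,1\}]-B|\Lc|\,\E\Big[\max\{u(Z),0\}\frac{g_j(Z)}{G(Z)}\Big].
\end{align*}
On the ball of radius $U$, we have $|\widetilde V-V_{g_j}|\le U\|G-G^\circ\|_1\le2UB\ell\tau\le\delta$.
The stochastic supergradients have norm at most $1+B\ell$.
After $\lceil U^2(1+B\ell)^2/\delta^2\rceil$ steps, conditionally on the earlier rounds,
\begin{align}
\label{eqn:disc}
 \E[V_{g_j}(\widehat u_j)]\ge\sup_{\|u\|\le U}V_{g_j}(u)-3\delta.
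\end{align}

The values $g_1(x),\dots,g_j(x)$ at a new point are computed successively from the stored kernel expansions and envelopes.
So the total running time, and the time to evaluate $\widehat g$, are $e^{O(L)}U^{O(1)}$.

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
The running times follow from Appendix~\ref{app:MC}.
Write $p=p_{f_0}$, $\rho=1+r/L^2$ and $s_j=\log(p/g_j)\in[-R,R]$.
Let $\phi\in\mathcal{T}(m,b)$ satisfy $\phi\ge1-\omega$ on $[-R,R]$, where $\omega\ge1$.
We first show that
\begin{align}
\label{eqn:key}
 \E\int\Delta_\phi\Big(\log\frac p{\widehat g}\Big)\widehat g\,\dmu\le(\omega+3\rho)\eps+6\delta+2\delta\,\E\|\widehat g\|_1.
\end{align}
Below, $\E_j$ is the expectation conditional on the state at the start of round $j$.

\smallskip\noindent\emph{The discriminator.}
Consider the RKHS of $k_j$ with $m=1$.
The constant $1$ has norm at most $\sqrt3$.
The function
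\begin{align*}
 1+\frac{s_j}R=\Big(1-\frac{A(f_0)}R\Big)+\frac{f_0}R-\frac12\cdot\frac{\log g_j}{2r}
\end{align*}
has squared norm at most $3(\frac{25}{16}+\frac1{16}+\frac14)<9$.
For a product of kernels, the norm of a product of functions is at most the product of their norms.
So for general $m$, the powers $(1+s_j/R)^i$ with $i\le m$ have norm at most $3^m$.
The absolute coefficients of $T_i$ sum to at most $3^i$.
Therefore $\phi(s_j)$ has norm at most $9^mb=U$, and it is feasible in \eqref{eqn:disc}.

The function $v_j+1/2$ takes values in $[0,1]$, and lies between $\min\{\widehat u_j,1\}$ and $\max\{\widehat u_j,0\}$.
By Assumption~(B),
\begin{align*}
 \int v_j(p-g_j)\dmu\ge V_{g_j}(\widehat u_j)-\frac{1-\|g_j\|_1}2-\eps.
\end{align*}
The function $\min\{\phi(s_j),1\}$ has oscillation at most $\omega$, so contamination changes the left side of \eqref{eqn:Delta} by at most $\omega\eps$.
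With \eqref{eqn:disc}, this yields
\begin{align}
\label{eqn:adv}
 \E_j\int v_j(p-g_j)\dmu\ge\int\Delta_\phi(s_j)g_j\dmu-(\omega+1)\eps-3\delta.
\end{align}

\noindent\emph{The envelope.}
Suppose that one repetition in Step~3 changes $E$ to $E'\subset E$.
The new envelope is at least $e^{101L}\max_ip_{\widehat f_i}$.
So a point of $E'$ either belongs to the exceptional set in Lemma~\ref{lem:cover}, or satisfies $p<\delta g_j'$.
Since $g_j'\le(1+\delta/2)g_j$, the latter points have $Q$-measure at most $\eps+2\delta\|g_j\|_1$.
Thus the conditional expectation of $Q(E')$ is at most $Q(E)/2+\eps\rho+\delta+2\delta\|g_j\|_1$.
Iterating $\lceil2L\rceil$ times and using Assumption~(B) again, we find that the final set $E_j=\{g_j'>G\}$ satisfies
\begin{align}
\label{eqn:env}
 \E_j[P_{f_0}(E_j)]\le3\eps\rho+3\delta+4\delta\|g_j\|_1.
\end{align}

\noindent\emph{The potential.}
Let $\Phi(g)=\int\{p\log(p/g)-p+g\}\dmu\ge0$. Then $\Phi(g_1)\le2r\le J\delta^2$.
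Clipping $g$ to an interval that contains the range of $p$ does not increase $\Phi$.
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
\begin{align*}
 \Phi(g_j')\le\Phi(g_j)-\delta\int v_j(p-g_j)\dmu+\delta^2/4.
\end{align*}
Step~4 changes $g_j'$ only on $E_j$, where $g_j\le g_{j+1}\le g_j'\le(1+\delta/2)g_j$.
Hence $\Phi(g_{j+1})\le\Phi(g_j')+\frac\delta2P_{f_0}(E_j)$.
Insert \eqref{eqn:adv} and \eqref{eqn:env}, sum over $j$, and divide by $J\delta$. This proves \eqref{eqn:key}.

\smallskip\noindent\emph{Part (i).}
Take $\phi$ from Lemma~\ref{lem:poly}(i), so that $\omega=R/m^2\le16\rho$.
Put $\mathcal{D}=\int(\sqrt p-\sqrt{\widehat g})^2\dmu$.
The left side of \eqref{eqn:key} is at least $\E[\mathcal{D}]/32$, and $\|\widehat g\|_1\le2+2\mathcal{D}$.
Since $4\delta\le1/64$, we obtain $\E[\mathcal{D}]\lesssim\eps\rho+\delta$.
If $\vartheta\in[0,\pi/2]$ is the angle between $\sqrt p$ and $\sqrt{\widehat g}$ in $L^2(\mu)$, then
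$H^2(P_{f_0},\widehat P)=1-\cos\vartheta\le\sin^2\vartheta\le\mathcal{D}$.

\smallskip\noindent\emph{Part (ii).}
Take $\phi$ from Lemma~\ref{lem:poly}(ii). Now $\omega=1$, $\rho\le2$ and $\delta\le\eta$.
The left side of \eqref{eqn:key} is at least $\frac12\E\|p-\widehat g\|_1-\eta(1+\E\|\widehat g\|_1)$.
Using $\|\widehat g\|_1\le1+\|p-\widehat g\|_1$ and $\eta\le1/10$, we get $\E\|p-\widehat g\|_1\lesssim\eps+\eta$.
Finally, $\TV(P_{f_0},\widehat P)\le\|p-\widehat g\|_1$.

\smallskip\noindent\emph{The generator.}
Draw $Z$ from the final list, and accept it with probability $\widehat g(Z)/G(Z)$.
Return an arbitrary point if $\lceil8B\ell L\rceil$ trials fail.
The density of an accepted point is within a factor $e^{2\tau}$ of $\widehat g/\|\widehat g\|_1$.
If $\|\widehat g\|_1\ge1/4$, each trial succeeds with probability at least $1/(8B\ell)$.
The generator is then within total variation distance $2\delta$ of the density output.
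The event $\|\widehat g\|_1<1/4$ forces $\mathcal{D}\ge1/4$ and $\|p-\widehat g\|_1\ge3/4$.
By Markov's inequality, its probability is of the order of the stated bound in each part.
\end{proof}

\section{Proofs of Theorems in Section~\ref{sec:lower}}
\label{app:lower}

The symbols introduced in this appendix are unrelated to the tuning parameters of the algorithm.
We leave base measures unnormalized, which affects neither $P_f$ nor $\widehat P$.
The distribution proportional to $e^f\nu$ is denoted by $P_f^\nu$.
To verify Assumption~(B), we use the following fact:
\begin{align}
\label{eqn:common}
 P(\cdot\,|\Omega_0)=Q(\cdot\,|\Omega_0)\quad\Longrightarrow\quad\TV(P,Q)\le\max\{P(\Omega_0^c),Q(\Omega_0^c)\}.
\end{align}

\subsection{Two Auxiliary Lemmas}
Let $\alpha\in(0,1]$, and let the positive integers $m,q,N$ satisfy
\begin{align}
\label{eqn:range}
 q\ge2m,\qquad10^4q/\alpha\le N\le e^{m/100}.
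\end{align}
Let $\pi$ be uniform on $[q]^m$.
For $S,a\in[q]^m$, put $n_S(a)=\#\{b\in[m]:a_b=S_b\}$ and $O_S=\{a:n_S(a)\ge1\}$.
The set $O_S$ will contain the outliers, and $\pi(O_S)\le m/q\le1/2$.
Call a tuple $(S_1,\dots,S_q)$ of elements of $[q]^m$ \emph{spread} if, in at least $m/2$ coordinates, its members take at least $q/8$ distinct values.

\begin{lemma}
\label{lem:spread}
An i.i.d.\ uniform tuple fails to be spread with probability at most $2^{m-qm}$.
For a spread tuple,
\begin{align}
\label{eqn:spread}
 \int\exp\Big(-\sum_{i=1}^qn_{S_i}\Big)\rmd\pi\le e^{-m/30},
\end{align}
and every set $E$ with $\pi(E)\ge1/10$ satisfies $\pi(E\cap O_{S_i})\ge1/(20q)$ for some $i$.
\end{lemma}
\begin{proof}
A given coordinate has fewer than $q/8$ values with probability at most $2^q8^{-q}=4^{-q}$.
A union bound over sets of at least $m/2$ coordinates proves the first claim.
The integral factorizes over coordinates, and is at most $\{1-(1-e^{-1})/8\}^{m/2}\le e^{-m/30}$.
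In particular, the complement of $\bigcup_iO_{S_i}$ has measure at most $e^{-m/30}<1/20$, which gives the last claim.
\end{proof}

Let $\Xc$ be the disjoint union of $[q]^m\times[N^2]$ and a finite set $\Zc$ of decoys.
The kernel will not depend on the label in $[N^2]$.
Let $h:[q]^m\to[N^2]$ be a uniformly random function, and let $\pi_h$ be the law of $(a,h(a))$ for $a\sim\pi$.
Fix a finite measure $\nu$ on $\Zc$.
Let $(S,D)$ be a random pair independent of $h$, where $S\in[q]^m$ and $D\subset\Zc$ is a set of deleted decoys.
The base measure is
\begin{align*}
 \mu=(1+N\1_{O_S})\,\pi_h+\1_{\Zc\setminus D}\,\nu.
\end{align*}

\begin{lemma}
\label{lem:mask}
Suppose that the following conditions hold.
\begin{enumerate}
\item[(M1)] $\int e^f\rmd\nu\ge N^4\int e^f\rmd\pi$ for every $f$ at which a call is allowed.
\item[(M2)] $\Pbb(z\in D)\le N^{-3}$ for every $z\in\Zc$.
\item[(M3)] If $\pi(E)\ge1/10$, then $\Pbb\{\pi(E\cap O_S)<1/(20q)\}\le1/10$.
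\item[(M4)] $Q$ is a mixture, with fixed weights, of $\pi_h$ and a fixed distribution on $\Zc$. The target $P_{f_0}$ gives mass at least $\alpha q^{-m}/3$ to each point $(a,h(a))$ with $a\notin O_S$.
\end{enumerate}
Then every estimator with budget $N$ has $\E[H^2(P_{f_0},\widehat P)]\ge\alpha/100$, on average over $(S,D,h)$.
\end{lemma}
\begin{proof}
Both $P_f^\mu$ and $P_f^\nu$ are conditionings of $P_f^{\mu'}$, where $\mu'=(1+N\1_{O_S})\pi_h+\nu$.
By (M1),
\begin{align*}
 \TV(P_f^\mu,P_f^\nu)\le2N^{-3}+P_f^\nu(D).
\end{align*}
Consider a reference run in which every call is answered from $P_f^\nu$.
This run, together with $h$, is independent of $(S,D)$.
By (M2), the right side above has expectation at most $3N^{-3}$ at each of its calls.
Coupling call by call, we can make the real and reference runs agree with probability at least $1-6N^{-2}$.
This includes one execution of the generator, if the output is a generator.

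We now define a set $\Omega$ of points $(a,h(a))$ with $a\notin O_S$, such that $\pi_h(\Omega)\ge2/5$ always, and $\widehat P(\Omega)\le\alpha/100$ with probability at least $1/2$.
This suffices, since (M4) gives $P_{f_0}(\Omega)\ge\alpha/8$, and on that event
\begin{align*}
 H^2(P_{f_0},\widehat P)\ge\tfrac12\big(\sqrt{\alpha/8}-\sqrt{\alpha/100}\big)^2\ge\alpha/50.
\end{align*}

\noindent\emph{Generator.}
Let $\Omega$ consist of the points $(a,h(a))$, $a\notin O_S$, that were not among the observations.
Then $\pi_h(\Omega)\ge1/2-Nq^{-m}\ge2/5$.
In the reference run the unobserved labels remain uniform, so the generated point lies in $\Omega$ with probability at most $N^{-2}$.
Hence $\E[\widehat P(\Omega)]\le7N^{-2}$, and Markov's inequality applies.

\smallskip\noindent\emph{Density.}
Let $g$ be the reference output. Choose $t\ge0$ with $\pi_h(g\ge t)\ge1/10\ge\pi_h(g>t)$.
Let $\Omega$ consist of the points $(a,h(a))$ with $a\notin O_S$ and $g\le t$.
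Then $\pi_h(\Omega)\ge2/5$ and $\int_\Omega g\dmu\le t$.
By (M3), $\int g\dmu\ge tN/(20q)$ with probability at least $9/10$.
When this holds and the runs agree, either $\widehat P(\Omega)\le20q/N\le\alpha/100$, or $g$ cannot be normalized and the loss is $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
First take $\Xc=\{0,1\}$, $k(x,x')=xx'$, $\Fc=\Hc_1$, and $Q=\mu$ with $\mu(\{1\})=\eps$.
Both $f_0=0$ and $f_0(x)=-x$ satisfy Assumption~(B).
They give the point $1$ mass $\eps$ and at most $0.6\eps$, respectively.
The observations and calls have the same law in both cases, so $\mathcal{R}\gtrsim\eps$.

Put $m=\lceil120\log N\rceil$. If $r<4m^2$, the proof is complete. Otherwise set
\begin{align*}
 q=\lfloor r/(2m)\rfloor,\qquad\alpha=\min\{1,\eps q/m\}\gtrsim\min\{1,\eps r/\log^2N\}.
\end{align*}
Since $q\le r$ and $\alpha\ge\eps$, condition \eqref{eqn:range} holds.

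Let $\ell=\lfloor2^{m/2}\rfloor\ge N^3$.
As $\ell^q2^{m-qm}<1$, Lemma~\ref{lem:spread} provides $S_1,\dots,S_\ell\in[q]^m$ such that any $q$ of them form a spread tuple.
Take
\begin{align*}
 \Zc=\{o,z_1,\dots,z_\ell\},\qquad\nu=\alpha^{-1}\delta_o+e^{-m/2}\sum_i\delta_{z_i},
\end{align*}
where $\delta_x$ is the point mass at $x$.
Use the linear kernel for the following features in $\Rbb^{mq}\oplus\Rbb^\ell$:
\begin{align*}
 a\mapsto\big(m^{-1/2}(e_{a_1},\dots,e_{a_m}),0\big),\qquad o\mapsto0,\qquad z_i\mapsto(0,e_i).
\end{align*}
Define $f_i\in\Hc$ by $f_i(a)=-qn_{S_i}(a)$, $f_i(o)=0$, $f_i(z_i)=qm$, and $f_i(z_j)=0$ for $j\ne i$.
Let $\Fc$ be the convex hull of $f_1,\dots,f_\ell$. Its diameter is at most $2qm\le r$.
Replacing $(\Fc,\mu)$ by $(\Fc-f_1,P_{f_1})$ gives Assumption~(A).
This leaves the calls unchanged and multiplies densities by a known function, so we work in the original parametrization.

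Choose $i$ uniformly from $[\ell]$.
Set $S=S_i$, $D=\{z_i\}$, $f_0=f_i$, and $Q\propto\pi_h+\alpha^{-1}\delta_o$.
Let $\Omega_0$ consist of $o$ and the points $(a,h(a))$ with $a\notin O_S$.
On $\Omega_0$, the measure $e^{f_0}\mu$ equals $\pi_h+\alpha^{-1}\delta_o$.
Outside $\Omega_0$, its mass is at most $(1+N)e^{-q}+\ell e^{-m/2}\le1/N$.
Thus $P_{f_0}(\Omega_0^c)\le1/N\le\eps$ and $Q(\Omega_0^c)\le\alpha m/q\le\eps$.
By \eqref{eqn:common}, Assumption~(B) holds.
The total mass of $e^{f_0}\mu$ is at most $3/\alpha$, which gives (M4).

Condition (M2) holds because $\ell\ge N^3$.
For a set $E$ as in (M3), Lemma~\ref{lem:spread} shows that fewer than $q$ indices are exceptional, and $q/\ell\le1/10$.

It remains to check (M1). Let $f=\sum_j\lambda_jf_j$ be a convex combination.
If some $\lambda_j\ge1/q$, then $z_j$ contributes at least $e^{m/2}$ to $\int e^f\rmd\nu$, while $\int e^f\rmd\pi\le1$.
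Otherwise, $\lambda$ is a convex combination of uniform distributions on $q$-element subsets of $[\ell]$.
By convexity and \eqref{eqn:spread}, $\int e^f\rmd\pi\le e^{-m/30}$, while $o$ contributes at least $1$ to $\int e^f\rmd\nu$.
In both cases the ratio is at least $e^{m/30}\ge N^4$.
Lemma~\ref{lem:mask} gives $\mathcal{R}\ge\alpha/100$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ball}(i)}
\begin{proof}
Let $d$ be large, $t=\lfloor\eps d\rfloor$ and $W=400\sqrt d$.
For $\theta,\sigma\in\Rbb^d$, a bar denotes the average of the coordinates.
We use the linear kernel on the following points of the unit ball:
\begin{align*}
 e_1,\dots,e_d,\qquad c=\frac{\1}d,\qquad z_\sigma=c+\frac{\sigma-\bar\sigma\1}{2\sqrt d}\quad(\sigma\in\{\pm1\}^d).
\end{align*}
Points with different names are regarded as distinct, even if they coincide as vectors.
Let $Q$ be uniform on $e_1,\dots,e_d$, and put $\nu=Q+e^W\delta_c+e^{-4d}\sum_\sigma\delta_{z_\sigma}$.

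We claim that $\TV(P_\theta^\nu,Q)\ge9/10$ for every linear function $\theta$.
Every point has coordinate sum $1$, so we may shift $\theta$ by a multiple of $\1$ to make $\int e^{\theta^Tx}\rmd\nu=1$.
The mass at $c$ then forces $\bar\theta\le-W$.
If the claim fails, then $d^{-1}\sum_i\min\{1,e^{\theta_i}\}>1/10$, and at least $d/20$ coordinates satisfy $\theta_i\ge-3$.
Hence
\begin{align*}
 \sum_i|\theta_i-\bar\theta|\ge\frac d{10}(|\bar\theta|-3)\ge\frac{d|\bar\theta|}{20}.
\end{align*}
For $\sigma=\mathrm{sign}(\theta-\bar\theta\1)$, we obtain $\theta^Tz_\sigma\ge|\bar\theta|(\sqrt d/40-1)\ge5d$.
So $z_\sigma$ alone has mass at least $e^d>1$, a contradiction.

Let $S$ be a uniformly random $t$-element subset of $[d]$, and put $\theta_S=-(2Wd/t)\1_S$.
Its norm is $800d^{3/2}/\sqrt t$, so it lies in $\Hc_r$ for some $d\asymp\sqrt\eps\,r$.
Obtain $\mu$ from $\nu$ by deleting the points $z_\sigma$ with $\theta_S^Tz_\sigma>2d$, and let $f_0(x)=\theta_S^Tx$.
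On $\Omega_0=\{e_i:i\notin S\}$, the measure $e^{f_0}\mu$ equals $Q$.
Outside $\Omega_0$, its mass is at most $2e^{-W}+2^de^{-2d}$.
By \eqref{eqn:common}, Assumption~(B) holds for large $d$.

Deletion of $z_\sigma$ requires $\sum_{i\in S}(\bar\sigma-\sigma_i)>t/200$.
By Hoeffding's inequality for sampling without replacement~\cite{Hoeffding}, this has probability at most $\gamma=e^{-t/80000}$.
Therefore $\E_S[\TV(P_\theta^\mu,P_\theta^\nu)]\le\gamma$ for each fixed $\theta$.
As in Lemma~\ref{lem:mask}, couple the $N$ calls with a reference run answered from $\nu$.
That run is independent of $S$, however many observations it uses.
Applying the same bound to its output, and then the claim, we get
\begin{align*}
 \E[\TV(P_{f_0},\widehat P)]\ge9/10-\eps-(N+1)\gamma.
\end{align*}
This is at least $1/3$ when $N\le\gamma^{-1/2}$ and $r$ is large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ball}(ii)}
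\begin{proof}
We apply Lemma~\ref{lem:mask} with $\alpha=1$. Put
\begin{align*}
 c_0=e^{-16}/32,\qquad q=\lceil m/\eps\rceil,\qquad W=8m\sqrt q/c_0,\qquad N=\lfloor e^{c_0^2m/96}\rfloor,
\end{align*}
where $m$ is the largest integer with $2Wq\le r$.
Then $m\asymp(\eps^{3/2}r)^{2/5}$, and \eqref{eqn:range} holds for large $r$.

Each point has a feature $x=(x_1,\dots,x_m)$ with blocks $x_b\in\Rbb^q$, and $k(x,x')=\frac1{4m}\sum_bx_b^Tx_b'$.
The point $a\in[q]^m$ has blocks $e_{a_b}$.
Let $c=\1/q\in\Rbb^q$.
The measure $\nu$ is the sum of four kinds of decoys, placed on disjoint sets of points.
\begin{enumerate}
\item One point with all blocks equal to $c$, of mass $e^{W-m}$.
\item The points with blocks $2e_{a_b}-c$, with the measure $e^{-W-m}\pi$.
\item For each $I\subset[m]$ with $|I|\le m/4$, the points with blocks $e_{a_b}$ for $b\in I$ and $c$ for $b\notin I$, with the measure $e^{W/2}\pi$.
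\item For each $\sigma\in(\{\pm1\}^q)^m$, the point with blocks $c+q^{-1/2}(\sigma_b-\bar\sigma_b\1)$, of mass $e^{-4mq}$.
\end{enumerate}
All blocks have norm at most $2$, so $k(x,x)\le1$.

Let $S\sim\pi$, $Q=\pi_h$ and $f_0(x)=-(Wq/m)\sum_bx_{b,S_b}$. Then $\|f_0\|\le2Wq\le r$.
Let $D$ consist of the decoys of the fourth kind with $f_0>2mq$.
Deletion requires $\sum_b(\bar\sigma_b-\sigma_{b,S_b})>c_0m/4$.
By Hoeffding's inequality, this has probability at most $e^{-c_0^2m/32}\le N^{-3}$, which is (M2).

On the four kinds of remaining decoys, $f_0$ is at most $-W$, $W$, $-3W/4$ and $2mq$, respectively.
So each kind has mass at most $e^{-m}$ under $e^{f_0}\mu$.
The set $O_S$ has mass at most $(1+N)e^{-Wq/m}\le e^{-m}$.
This gives (M4), and Assumption~(B) follows from \eqref{eqn:common} for large $r$.

Let $\gamma$ be the probability in (M3).
By Lemma~\ref{lem:spread}, a tuple of $q$ exceptional values of $S$ is not spread.
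Hence $\gamma^q\le2^{m-qm}$, and so $\gamma\le1/10$.

To prove (M1), let $f(x)=\sum_b\theta_b^Tx_b$ be arbitrary.
Every block has coordinate sum $1$, so we may assume that $\bar\theta_b=0$ for all $b$. Put
\begin{align*}
 \Lambda_b=\log\Big(\frac1q\sum_ie^{\theta_{b,i}}\Big),\qquad
 d_b=\log\Big(\frac1q\sum_ie^{2\theta_{b,i}}\Big)-2\Lambda_b\ge0,
\end{align*}
and let $\Lambda=\sum_b\Lambda_b$ and $d=\sum_bd_b$. Then $\int e^f\rmd\pi=e^\Lambda$.
The four kinds of decoys, with $\sigma=\mathrm{sign}(\theta)$ in the last, show that $\log\int e^f\rmd\nu$ is at least each of
\begin{align}
\label{eqn:four}
 W-m,\qquad2\Lambda+d-W-m,\qquad\frac W2+\sum_{b\in I}\Lambda_b,\qquad\frac1{\sqrt q}\sum_{b,i}|\theta_{b,i}|-4mq,
\end{align}
where $I$ is any set with $|I|\le m/4$.
Since $e^m\ge N^4$, it suffices to show that one of these is at least $\Lambda+m$.

If $d\ge4m$, the average of the first two is at least $\Lambda+m$.
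If $\Lambda\ge W+2m$, the second is at least $\Lambda+m$.
So assume $d<4m$ and $\Lambda<W+2m$.
The set $I=\{b:d_b>16\}$ then has $|I|\le m/4$.
If $\sum_{b\notin I}\Lambda_b\le W/4$, the third quantity is at least $\Lambda+W/4\ge\Lambda+m$.

In the remaining case, consider a block $b\notin I$.
By the Paley--Zygmund inequality, at least a fraction $e^{-d_b}/4\ge e^{-16}/4$ of its coordinates satisfy $e^{\theta_{b,i}}\ge e^{\Lambda_b}/2$. Therefore
\begin{align*}
 \frac1q\sum_{b,i}|\theta_{b,i}|\ge\frac{e^{-16}}4\sum_{b\notin I}(\Lambda_b-1)\ge\frac{e^{-16}}4\Big(\frac W4-m\Big)\ge c_0W.
\end{align*}
The last quantity in \eqref{eqn:four} is thus at least $4mq$.
For large $r$, this exceeds $W+3m>\Lambda+m$.
Hence (M1) holds, and Lemma~\ref{lem:mask} completes the proof.
\end{proof}

\end{document}
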